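# OPTIMAL REMOVAL OF LABEL BIAS WITH FEWER SAMPLES THAN CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pre-trained classifier inherits the label distribution of data that its user never sees. The usual remedy estimates one weight per class from an auxiliary labeled sample, which must therefore contain all $M$ classes. In this paper, we ask how large that sample really has to be. We show that the answer is governed by the trace $K\le M$ of the confusion matrix of the bias-free model. From $n$ auxiliary samples, a tuning-free estimator removes an arbitrary label bias at a cross-entropy (CE) cost of order $(K/n)\log(2+n/K)$. The bound tolerates an inaccurate pre-trained model, needs no spectral gap, and remains valid when almost all classes are unseen. It is minimax optimal up to the logarithm, and up to a constant when the spectral gap is bounded below. For $\alpha$-Hölder class probabilities on $[0,1]^d$ with bounded imbalance, order $M^{d/(\alpha+d)}$ samples are necessary and sufficient, which is a vanishing number per class.

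## 1 INTRODUCTION

Pre-trained models are often released without their training data. Their predictions of the conditional class probabilities (CCPs) then reflect an unknown label distribution, an effect called *label bias*. If that distribution were known, logit adjustment (Menon et al., 2021) would remove the bias. Zhu et al. (2024) estimate it as the stationary distribution of a confusion matrix computed on $n$ auxiliary labeled samples. Wen et al. (2025) analyze this method when the pre-trained model is kernel logistic regression (KLR) and the CCPs are Hölder smooth. They bound the excess CE risk by the error of KLR plus $\log n/n$.

These guarantees say little when the number of classes $M$ is large. The confusion matrix is undefined until every class has been observed. The bound of Zhu et al. (2024) grows polynomially with $M$. The constant of Wen et al. (2025) depends on $M$, on the rarest class, and on a matrix inverse that diverges as the spectral gap closes.

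Related theories have similar restrictions. Efficiency results for biased sampling (Gill et al., 1988; Shirts & Chodera, 2008) are asymptotic with $M$ fixed. General bounds for logistic regression (Mourtada & Gaïffas, 2022) pay for all $M-1$ unknown offsets. Label bias removal can also be viewed as entropic optimal transport. There, for unpaired samples, the known $1/n$ rates involve the range of the cost, manifold structure, or the number of atoms (Rigollet & Stromme, 2022; Stromme, 2023; Gonzalez & Mena, 2026).

In this paper, we ask whether label bias can be removed from *fewer samples than there are classes*. To our knowledge, this question has not been studied. Our starting point is that a biased model still gives the correct probabilities for matching a set of features with the set of their labels, because the class weights cancel. We turn these matching probabilities into a CCP estimator for all classes, including unseen ones. Its error is controlled by the dependence that remains between features and labels after their pairing is forgotten, and this dependence is controlled by a trace.

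Our contributions are the following.

*(i)* We prove an oracle inequality with remainder of order $(K/n)\log(2+n/K)$, where $K$ is the trace of the bias-free confusion matrix. It holds for every positive pre-trained model. The remainder does not otherwise involve $M$, the pre-training label distribution, or the spectral gap.

*(ii)* We prove a minimax lower bound of order $1\wedge(K/n)$. We also prove a local asymptotic lower bound $(K-1)/(4n)$ at every distribution with a positive spectral gap.

*(iii)* Under the Hölder assumption of Wen et al. (2025) and bounded imbalance, we show that the cost of label bias is $M^{d/(\alpha+d)}/n$, up to a logarithm.

*(iv)* We show that no logit adjustment satisfies a bound as in *(i)*, even for two classes.

## 2 TRANSFER LEARNING WITH LABEL BIAS

**Notations.** We write $[M]:=\{1,\dots,M\}$ and $a\wedge b:=\min\{a,b\}$, and $\mathfrak S_N$ denotes the permutations of $[N]$. The excess CE risk of a CCP estimator $\widehat q$ under a distribution $Q$ on $\mathcal X\times[M]$ is
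$$\mathcal E_Q(\widehat q):=\mathbb E_Q\log\frac{q(Y|X)}{\widehat q(Y|X)}.$$

**Setting.** The pre-training distribution $P$, the auxiliary distribution $S$, and the target distribution $Q$ share the class-conditional densities $p(x|y)$ with respect to some $\sigma$-finite measure. Their label distributions $p(y)$, $s(y)$, and $q(y)$ are positive, and only $q$ is known. The learner receives a fixed pre-trained model $\widehat p(y|x)>0$ and an i.i.d. sample $D_s:=(X_i,Y_i)_{i=1}^n$ from $S$. For uniform $q$, this is the setting of Wen et al. (2025, Section 2.3).

The *logit adjustment* with positive weights $w$ is
$$\widehat p_w(y|x):=\frac{w(y)\widehat p(y|x)}{\sum_{m=1}^M w(m)\widehat p(m|x)}.\tag{1}$$
We measure the quality of the pre-trained model and the mismatch of the auxiliary labels by
$$\varepsilon:=\inf_w\mathcal E_Q(\widehat p_w),\qquad \kappa:=\frac{\max_y s(y)/q(y)}{\min_y s(y)/q(y)}.$$
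Thus $\varepsilon=0$ if $\widehat p(y|x)=p(y|x)$, and $\kappa=1$ if $S=Q$.

### 2.1 THE EFFECTIVE NUMBER OF CLASSES

Let $\mathcal C_{kj}:=\mathbb E[q(k|X)\mid Y=j]$. This is the population version of the matrix in Wen et al. (2025, Eq. (5)), formed with the bias-free model. It defines a reversible Markov chain with eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_M\ge0$. Its trace and spectral gap are
$$K:=\operatorname{tr}\mathcal C=\mathbb E_Q\frac{q(Y|X)}{q(Y)}\in[1,M],\qquad \Gamma:=1-\lambda_2=\inf_{u}\frac{\mathbb E_Q\operatorname{Var}(u(Y)|X)}{\operatorname{Var}_Q u(Y)},\tag{2}$$
where $u$ ranges over nonconstant functions. We call $K$ the *effective number of classes*; $K-1$ is the $\chi^2$-information between $X$ and $Y$. For uniform $q$ and Bayes accuracy $a$, we have $Ma^2\le K\le Ma$. Hence $K\ll M$ exactly when each class can be confused with many others.

### 2.2 THE MATCHING ESTIMATOR

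Let $N:=\lfloor(n+1)/2\rfloor$ and $L:=n+1-N\ge N$. Given features $x_1,\dots,x_N$ and labels $y_1,\dots,y_{n+1}$, we assign to each injection $\tau:[N]\to[n+1]$ the weight
$$\Psi(\tau):=\frac{\prod_{i=1}^N\widehat p(y_{\tau(i)}|x_i)}{\sum_{\pi\in\mathfrak S_N}\prod_{i=1}^N\widehat p(y_{\tau(\pi(i))}|x_i)}.\tag{3}$$
These weights do not change if $\widehat p(y|x)$ is multiplied by a positive function of $y$ or of $x$. In particular, they are free of label bias. For $m\in[N]$ and $z\ge m$, let $A_m(z)$ be the sum of $\Psi(\tau)$ over all $\tau$ with $\tau(m)=z$ and $\tau(i)=i$ for $i<m$.

To score a candidate pair $(x,y)$, we insert it into $D_s$ as the $m$-th pair, discard the features of the last $L$ pairs, and compute
$$\rho_m(x,y):=\frac{(L+1)A_m(m)}{A_m(m)+\sum_{z>N}A_m(z)}.\tag{4}$$
Thus the candidate label competes for $x$ with $L$ *decoy* labels. The *matching estimator* is
$$\widehat q(y|x):=\frac{q(y)\rho(x,y)}{\sum_{k=1}^M q(k)\rho(x,k)},\qquad \rho:=\frac1N\sum_{m=1}^N\rho_m.\tag{5}$$

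Removing offsets by conditioning is the idea of conditional logistic regression (Cox, 1958; Chamberlain, 1980). Weights of the form (3) were used by Harchaoui et al. (2024) to approximate Schrödinger bridges. The average over $m$ is the progressive averaging of Barron (1987).

## 3 MINIMAX CONVERGENCE RATES FOR MITIGATING LABEL BIAS

In all lower bounds we take $S=Q$ and $\widehat p(y|x)=p(y|x)$. An algorithm $\mathcal A$ receives $\widehat p$, $q$, and $D_s$, and outputs a CCP estimator.

### 3.1 ARBITRARY DISTRIBUTIONS

**Theorem 3.1** (Upper Bound). *In the setting of Section 2, for every $n\ge1$, the estimator in Eq. (5) satisfies*
$$\mathbb E\,\mathcal E_Q(\widehat q)\le5\kappa\varepsilon+\frac{\kappa^2K}{n}\Big(70+8\log\min\Big\{1+\frac nK,\ \frac{2\kappa}{\Gamma}\Big\}\Big).\tag{6}$$
*Moreover, $\varepsilon\le\max_y\big(q(y)/p(y)\big)\,\mathcal E_P(\widehat p)$.*

For bounded $\kappa$, the remainder in Eq. (6) is small once $n$ is a large multiple of $K$, whatever the value of $M$. The estimator does not need to know $K$, $\Gamma$, $\kappa$, or $\varepsilon$. If $\widehat p$ is KLR, the last inequality allows any bound on its excess risk to be inserted. In expectation, the term $\log n/n$ of Wen et al. (2025, Theorem 3.6), with its implicit constant, is then replaced by the explicit remainder in Eq. (6).

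**Theorem 3.2** (Lower Bound). *Let $q$ be uniform, $\mathcal X=[0,1]^d$, and $3\le K_0\le M$. Let $\mathcal P(K_0)$ consist of all $P$ with $p(y|x)\ge1/(2M)$, $\max_yp(y)\le2\min_yp(y)$, $K\le K_0$, and $\Gamma\ge3/10$. There is a universal constant $c>0$ such that, for all $n\ge1$,*
$$\inf_{\mathcal A}\sup_{P\in\mathcal P(K_0)}\mathbb E\,\mathcal E_Q(\mathcal A(D_s))\ge c\,(1\wedge K_0/n).$$

For $n\ge K_0$, the minimax rate over $\mathcal P(K_0)$ is therefore exactly $K_0/n$. Dropping the restrictions on the gap, the imbalance, and the size of the positive CCPs costs at most a factor of order $\log(2+n/K_0)$.

The lower bound of Wen et al. (2025, Theorem 3.7) is formulated for algorithms that also receive the pre-training data. Such algorithms can estimate $p(y)$ by counting, so a separate cost in the auxiliary sample size arises only when these data are withheld, as they are here.

The next theorem shows that $K$ also measures the difficulty of individual problems.

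**Theorem 3.3** (Local Lower Bound). *Fix $P$ and $q$ with $\Gamma>0$. For $\delta>0$, let $\mathcal P_\delta$ consist of all $P'$ with the same CCPs as $P$ and with $|\log(dP'_X/dP_X)|\le\delta$. Let $Q'$ be the corresponding target distribution with label distribution $q$. Then*
$$\liminf_{n\to\infty}\ n\,\inf_{\mathcal A}\sup_{P'\in\mathcal P_\delta}\mathbb E\,\mathcal E_{Q'}(\mathcal A(D_s))\ge(K-1)/4.$$

### 3.2 HÖLDER SMOOTH CLASS PROBABILITIES

**Assumption 3.4.** *Let $\mathcal X=[0,1]^d$, let $q$ be uniform, and fix $\alpha\in(0,1]$, $c_\alpha>0$, and $R\ge2$.*

(i) *[Hölder Smoothness] $|p(y|x)-p(y|x')|\le c_\alpha\|x-x'\|_2^\alpha$ for all $x,x',y$.*

(ii) *[Bounded Imbalance] $\max_yp(y)\le R\min_yp(y)$.*

Part *(i)* is Assumption 3.1 *(i)* of Wen et al. (2025). In this subsection, $K_M:=M^{d/(\alpha+d)}$, and the constants $C,c,M_0$ depend only on $\alpha,d,c_\alpha,R$.

**Theorem 3.5** (Upper Bound). *Under Assumption 3.4, we have $K\le R(2^d+c_\alpha d^{\alpha/2})K_M$. Consequently,*
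$$\mathbb E\,\mathcal E_Q(\widehat q)\le5\kappa\varepsilon+C\kappa^2\,\frac{K_M}{n}\log\Big(2+\frac n{K_M}\Big).$$

**Theorem 3.6** (Lower Bound). *For $M\ge M_0$ and $n\ge1$, with the supremum taken over all $P$ that satisfy Assumption 3.4 and $p(y|x)\ge1/(2M)$,*
$$\inf_{\mathcal A}\sup_P\mathbb E\,\mathcal E_Q(\mathcal A(D_s))\ge c\,(1\wedge K_M/n).$$

Hence, for an exact pre-trained model and bounded $\kappa$, order $M^{d/(\alpha+d)}$ samples are necessary and sufficient to reach a small fixed excess risk. At this sample size, only a fraction $O(M^{-\alpha/(\alpha+d)})$ of the classes has been observed.

### 3.3 LIMITATIONS OF LOGIT ADJUSTMENT

The matching estimator is not of the form (1). This cannot be avoided, in analogy with the lower bounds for proper logistic regression of Hazan et al. (2014).

**Proposition 3.7.** *Let $M=2$, let $q$ be uniform, and fix $n\ge1$. If $\mathcal A$ always outputs a logit adjustment, then $\sup_P\mathbb E\,\mathcal E_Q(\mathcal A(D_s))=\infty$, where $P$ ranges over distributions on $\mathbb R\times[2]$ with positive CCPs.*

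## 4 ERROR ANALYSIS

In this section, we reduce Theorem 3.1 to three statements, which are proved in Appendix A.1. We may assume $\varepsilon<\infty$.

### 4.1 REDUCING ERROR ON THE TARGET DISTRIBUTION TO ERROR ON THE AUXILIARY DISTRIBUTION

Let $a$ be a label distribution and $h(x,y)>0$ a score. We write $\mathcal E_a[h]$ for the excess risk, under $a(y)p(x|y)$, of the CCP estimator proportional to $a(y)h(x,y)$. Let $\varepsilon_S,K_S,\Gamma_S$ be the analogues of $\varepsilon,K,\Gamma$ under $S$.

**Lemma 4.1.** *For positive label distributions $a$ and $b$, we have $\mathcal E_a[h]\le\max_y\big(a(y)/b(y)\big)\,\mathcal E_b[h]$. Moreover, $K_S\le\kappa K$ and $\Gamma_S\ge\Gamma/\kappa$.*

Since $\mathcal E_Q(\widehat q)=\mathcal E_q[\rho]$, it suffices to bound $\mathcal E_s[\rho]$.

### 4.2 EXCESS CE RISK ON THE AUXILIARY DISTRIBUTION

Let $r(x,y):=s(y|x)/s(y)$. Let $(X,Y)\sim S$ and $Y^\circ\sim s$ be independent of each other and of $D_s$. By Jensen's inequality,
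$$\begin{aligned}\mathbb E\,\mathcal E_s[\rho]&=\mathbb E\log\frac{r(X,Y)}{\rho(X,Y)}+\mathbb E\log\sum_ys(y)\rho(X,y)\\&\le\frac1N\sum_{m=1}^N\mathbb E\log\frac{r(X,Y)}{\rho_m(X,Y)}+\log\mathbb E\rho(X,Y^\circ).\end{aligned}\tag{7}$$
The last term is zero. Indeed, $Y^\circ$ and the $L$ decoys are i.i.d. and independent of all other inputs to Eq. (4). Hence $A_m(m),A_m(N+1),\dots,A_m(n+1)$ are exchangeable, and $\mathbb E\rho_m(X,Y^\circ)=1$. In this way the decoys control the scores of unseen classes without any estimate of $s$. We call the remaining term the *matching error*.

#### 4.2.1 BOUNDING THE MATCHING ERROR

By Lemma A.1, the infimum $\varepsilon_S$ is attained at some $w$, and $\widetilde r(x,y):=\widehat p_w(y|x)/s(y)$ satisfies
$$\sum_ys(y)\widetilde r(x,y)=1,\qquad\mathbb E_{S_X}\widetilde r(X,y)=1,\qquad\mathbb E_S\log(r/\widetilde r)=\varepsilon_S.\tag{8}$$
The first two identities also hold for $r$. For i.i.d. pairs from $S$, define
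$$W:=\frac1{N!}\sum_{\pi\in\mathfrak S_N}\prod_{i=1}^N\widetilde r(X_i,Y_{\pi(i)}).$$

**Proposition 4.2.** *The matching error satisfies*
$$\frac1N\sum_{m=1}^N\mathbb E\log\frac{r(X,Y)}{\rho_m(X,Y)}\le4\varepsilon_S+\frac{4\,\mathbb E\log W+17K_S}{N}.$$

#### 4.2.2 BOUNDING THE INFORMATION IN A BROKEN SAMPLE

If $\widetilde r=r$, then $\mathbb E\log W$ is the mutual information between the unordered features and the unordered labels. Such data are called a *broken sample*. In that case, Bai & Hsing (2005) computed $\mathbb EW$ by a cycle expansion; see also Han & Niles-Weed (2024) and Jiao et al. (2025). We adapt their expansion to an inaccurate model. A truncation ensures that only the trace of the true distribution appears.

**Proposition 4.3.** *For every $N\ge1$ and $c\ge4$,*
$$\mathbb E\log W\le\frac{N\varepsilon_S}c+K_S(c+\Lambda),\qquad\Lambda:=\min\Big\{\log\Big(1+\frac N{K_S}\Big),\ \frac12+\log\frac2{\Gamma_S}\Big\}.$$

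**Remark 4.4.** If it is known that $S=Q$, no decoys are needed and the leading constant can be made close to one. Take $N=n+1$ in Eq. (3). Then $N!\,\Psi(\mathrm{id})\prod_iq(y_i)$ is a probability distribution on label sequences, and its expected excess log loss is $N\varepsilon+\mathbb E\log W$. Insert the test feature at position $m$, predict its label from all features and the first $m-1$ labels, and average over $m$. By the chain rule and convexity, the resulting expected excess risk is at most $(1+1/c)\varepsilon+K(c+\Lambda)/(n+1)$ for all $c\ge4$ simultaneously.

## 5 CONCLUSION AND FUTURE WORK

The statistical cost of label bias is determined, up to a logarithm, by the trace of the bias-free confusion matrix. For Hölder smooth CCPs with bounded imbalance, this trace is sublinear in the number of classes, so most classes never need to be observed.

Three questions remain open. Our bounds hold in expectation, and we do not give exponential deviation bounds. We do not know whether the factor $\log(2+n/K)$ is necessary in the absence of a spectral gap. Finally, the matching estimator involves sums of ratios of permanents, and we do not know a polynomial-time estimator with the same guarantee.

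## A PROOFS

Section A.1 contains the proofs for the error analysis, and Section A.2 those for the convergence rates. We use the standard inequality $\sum_z(\sqrt{\mu(z)}-\sqrt{\mu'(z)})^2\le\mathrm{KL}(\mu,\mu')$ for probability vectors.

### A.1 PROOFS RELATED TO SECTION 4

#### A.1.1 PROOFS RELATED TO SECTION 4.1

*Proof of Lemma 4.1.* Let $D(u,v):=u\log(u/v)-u+v\ge0$. Then
$$\mathcal E_a[h]=\int\min_{t>0}\sum_ya(y)\,D\big(p(x|y),\,t\,h(x,y)\big)\,dx,$$
where the integral is over $\{x:\sum_yp(x|y)>0\}$. This follows by inserting the minimizer $t=\sum_ya(y)p(x|y)/\sum_ya(y)h(x,y)$. Since all summands are nonnegative, the first assertion follows.

Let $\kappa_-\le1\le\kappa_+$ be the minimum and maximum of $s(y)/q(y)$. Since $s(x)\ge\kappa_-q(x)$,
$$K_S=\sum_ys(y)\int\frac{p(x|y)^2}{s(x)}\,dx\le\frac{\kappa_+}{\kappa_-}K.$$
The numerator of $\Gamma$ in Eq. (2) equals $\inf_v\mathbb E(u(Y)-v(X))^2$, and the denominator equals $\inf_{t\in\mathbb R}\mathbb E(u(Y)-t)^2$. Hence $\kappa_-Q\le S\le\kappa_+Q$ gives $\Gamma_S\ge\Gamma/\kappa$. $\square$

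#### A.1.2 PROOFS RELATED TO SECTION 4.2.1

**Lemma A.1.** *If $\varepsilon_S<\infty$, then the infimum defining $\varepsilon_S$ is attained and Eq. (8) holds.*

*Proof of Lemma A.1.* With $w=e^b$, the risk equals a finite constant plus
$$F(b):=\mathbb E_{S_X}\log\sum_y\widehat p(y|X)e^{b_y}-\sum_ys(y)b_y.$$
This function is finite, smooth, convex, and invariant under adding a constant to $b$. For nonconstant $b$, dominated convergence gives $F(tb)/t\to\max_yb_y-\sum_ys(y)b_y>0$ as $t\to\infty$. Hence $F$ has a minimizer. Its first-order condition is $\mathbb E_{S_X}\widehat p_w(y|X)=s(y)$, which is the second identity in Eq. (8). The other two hold by definition. $\square$

Before proving Proposition 4.2, we describe the matching problem that underlies the estimator. Let $(X_i,Y_i)_{i=1}^{n+1}$ be i.i.d. from $S$, and let $\Pi$ be an independent uniform permutation of $[n+1]$. Shuffle the labels by setting $Y'_{\Pi(i)}:=Y_i$, and let $\tau^*$ be the restriction of $\Pi$ to $[N]$.

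Let $\mu$ be the conditional law of $\tau^*$ given $(X_1,\dots,X_N,Y')$. Compute $\Psi$ from these data and put $\widetilde\mu:=\Psi/\binom{n+1}N$. This is a probability distribution on injections, because $\Psi$ sums to one over the injections with a given range.

Let $\mathcal F_m:=\sigma(X_1,\dots,X_N,Y',\tau^*(1),\dots,\tau^*(m-1))$. Let $\mu_m$ and $\widetilde\mu_m$ be the laws of $\tau(m)$ under $\mu$ and $\widetilde\mu$, conditioned on $\tau(i)=\tau^*(i)$ for $i<m$. Finally, put
$$\delta_m:=\mathbb E\,\mathrm{KL}(\mu_m,\widetilde\mu_m),\qquad U_m:=\{\Pi(m),\Pi(N+1),\dots,\Pi(n+1)\},\qquad\nu_m:=n+2-m.$$
Sums over $z$ below run over the $\nu_m$ indices outside $\{\tau^*(1),\dots,\tau^*(m-1)\}$.

**Lemma A.2.** $\sum_{m=1}^N\delta_m\le N\varepsilon_S+\mathbb E\log W$.

*Proof of Lemma A.2.* Let $B$ be the average of $\prod_ir(X_i,Y'_{\tau(i)})$ over all injections $\tau$. It is the density of $(X_1,\dots,X_N,Y')$ with respect to $S_X^N\otimes s^{n+1}$, so $\mathbb E\log B\ge0$. Bayes' formula and the invariance of Eq. (3) give
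$$\mu(\tau^*)=\frac{L!}{(n+1)!}\cdot\frac{\prod_{i=1}^Nr(X_i,Y_i)}B,\qquad\widetilde\mu(\tau^*)=\frac{L!}{(n+1)!}\cdot\frac{\prod_{i=1}^N\widetilde r(X_i,Y_i)}W.$$
By the chain rule,
$$\sum_m\delta_m=\mathbb E\log\frac{\mu(\tau^*)}{\widetilde\mu(\tau^*)}=N\varepsilon_S+\mathbb E\log W-\mathbb E\log B.\qquad\square$$

**Lemma A.3.** $\mathbb E\sum_z\mu_m(z)^2\le4K_S/(L+1)$.

*Proof of Lemma A.3.* By Jensen's inequality, the left side can only increase if we also condition on $\tau^*(m+1),\dots,\tau^*(N)$. The law of $\tau^*(m)$ is then proportional to $r(X_m,Y'_z)$ on $U_m$. The expected sum of squares of a conditional law equals the expected probability that it gives to the realized value. Hence
$$\mathbb E\sum_z\mu_m(z)^2\le\mathbb E\frac{r(X_m,Y_m)}{r(X_m,Y_m)+\sum_{j>N}r(X_m,Y_j)}.$$
Let $X\sim S_X$ and $Y_0^\circ,\dots,Y_L^\circ\sim s$ be independent. Put $Z_l:=r(X,Y_l^\circ)$ and $T:=\sum_{l=0}^LZ_l$. By a change of measure and symmetry, the right side equals
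$$\mathbb E\frac{Z_0^2}T=\frac1{L+1}\,\mathbb E\frac{\sum_lZ_l^2}T,$$
with $0/0:=0$. Given $X$, the $Z_l$ are i.i.d. with mean one, and $\mathbb EZ_l^2=K_S$. Chebyshev's inequality gives $\mathbb P(T<(L+1)/2)\le4K_S/(L+1)$. On this event, $\sum_lZ_l^2/T\le T<(L+1)/2$. On its complement, $\sum_lZ_l^2/T\le2\sum_lZ_l^2/(L+1)$. Each case contributes at most $2K_S$ to $\mathbb E[\sum_lZ_l^2/T]$. $\square$

The next lemma shows that the true label and the decoys together receive little more than their proportional share of $\widetilde\mu_m$. A direct use of Pinsker's inequality would leave an error $\sqrt{\delta_m}$, and the fast rate would be lost.

**Lemma A.4.** $\mathbb E\log\widetilde\mu_m(U_m)\le\log(L/\nu_m)+16K_S/(L+1)+3\delta_m$.

*Proof of Lemma A.4.* Put $k:=N-m+1$ and $\eta:=k/\nu_m$. Since $\nu_m=L+k$ and $k\le L$, we have $\eta\le1/2$ and $1-\eta=L/\nu_m$. Define
$$\omega(z):=\mathbb P\big(z\in\{\tau^*(m),\dots,\tau^*(N)\}\mid\mathcal F_m\big),\qquad a:=\eta-\omega,\qquad b:=a+\mu_m.$$
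Then $\sum_za(z)=0$, and $a\le b\le1/2$ because $\mu_m\le\omega$. Moreover, $\mathbb P(z\in U_m\mid\mathcal F_m)=1-\omega(z)+\mu_m(z)$, so
$$\mathbb E\,\widetilde\mu_m(U_m)=1-\eta+\mathbb E\sum_z\widetilde\mu_mb.\tag{9}$$
With $\Delta:=\sqrt{\widetilde\mu_m}-\sqrt{\mu_m}$, we have
$$\sum_z\widetilde\mu_mb=\sum_z\big(\mu_mb+2\sqrt{\mu_m}\,b\,\Delta+b\Delta^2\big)\le\sum_z\mu_m(b+b^2)+\tfrac32\mathrm{KL}(\mu_m,\widetilde\mu_m).\tag{10}$$
In addition,
$$b+b^2=a+a^2+\mu_m(1+a+b)\le a+a^2+2\mu_m.\tag{11}$$

The function $\omega$ is symmetric in $X_m,\dots,X_N$. Exchanging the pairs $m$ and $i$, together with $\Pi(m)$ and $\Pi(i)$, preserves the joint law and leaves $Y'$ unchanged. Hence $\mathbb E(a+a^2)(\tau^*(i))$ is the same for all $i\in\{m,\dots,N\}$. Averaging over $i$ and using $\sum_z\omega a=\sum_z(\eta-a)a=-\sum_za^2$, we obtain
$$\mathbb E\sum_z\mu_m(a+a^2)=\frac1k\,\mathbb E\sum_z\omega(a+a^2)=\frac1k\,\mathbb E\sum_z(\omega-1)a^2\le0.\tag{12}$$
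Combining Eq. (9)–(12) with Lemma A.3 and $L/\nu_m\ge1/2$ gives
$$\mathbb E\,\widetilde\mu_m(U_m)\le\frac L{\nu_m}+\frac{8K_S}{L+1}+\frac32\delta_m\le\frac L{\nu_m}\Big(1+\frac{16K_S}{L+1}+3\delta_m\Big).$$
Jensen's inequality and $\log(1+t)\le t$ yield the assertion. $\square$

*Proof of Proposition 4.2.* Regard $(X_m,Y_m)$ as the test pair and the other $n$ pairs as $D_s$. Renaming the indices by $\Pi$ turns Eq. (4) into
$$\rho_m(X_m,Y_m)=(L+1)\,\widetilde\mu_m(\tau^*(m))/\widetilde\mu_m(U_m).\tag{13}$$
Among all $\mathcal F_m$-measurable probability vectors, $\mu_m$ maximizes the expected log probability of $\tau^*(m)$. As in van den Oord et al. (2018), we compare it with the vector proportional to $r(X_m,Y_z')$. Since $\mathbb E\sum_{j=m}^{n+1}r(X_m,Y_j)=K_S+\nu_m-1$, Jensen's inequality gives
$$\mathbb E\log\widetilde\mu_m(\tau^*(m))=\mathbb E\log\mu_m(\tau^*(m))-\delta_m\ge\mathbb E_S\log r-\log\nu_m-\frac{K_S}{\nu_m}-\delta_m.$$
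Together with Eq. (13), Lemma A.4, and $\nu_m\ge L+1$, this yields
$$\mathbb E\log\frac{r(X,Y)}{\rho_m(X,Y)}\le4\delta_m+\frac{17K_S}{L+1}.$$
Averaging over $m$ and applying Lemma A.2 with $L\ge N$ completes the proof. $\square$

#### A.1.3 PROOFS RELATED TO SECTION 4.2.2

*Proof of Proposition 4.3.* Let $u:=\widetilde r/r$, which is defined $S$-almost surely, and let $h:=1\wedge(c/u)$. For $u\ge c\ge4$, we have $\log(u/c)\le u/(ec)$ and $u/e\le u-1-\log u$. Hence $\log(1/h)\le(u-1-\log u)/c$ for all $u>0$. Since $\mathbb E_Su\le1$ and $-\mathbb E_S\log u=\varepsilon_S$, Jensen's inequality gives
$$\mathbb E\log W\le\frac{N\varepsilon_S}c+\log E_N,\qquad E_N:=\mathbb E\Big[W\prod_{i=1}^Nh(X_i,Y_i)\Big].\tag{14}$$

*Cycle expansion.* Define $U,V:\mathbb R^M\to L_2(S_X)$ by
$$Ua:=\sum_y\sqrt{s(y)}\,a_y\,r(\cdot,y),\qquad Va:=\sum_y\sqrt{s(y)}\,a_y\,\widetilde r(\cdot,y).$$
By the Cauchy–Schwarz inequality and Eq. (8), $(Va)^2\le\sum_ya_y^2\,\widetilde r(\cdot,y)$. Integrating gives $\|V\|\le1$, and likewise $\|U\|\le1$. Moreover, $\|U\|_{\mathrm{HS}}^2=K_S$. Thus $G:=U^*V$ satisfies $\|G\|\le1$ and $\|G\|_{\mathrm{HS}}^2\le K_S$. Its entries are
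$$G_{yy'}=\sqrt{s(y)s(y')}\;\mathbb E[\widetilde r(X,y')\mid Y=y].$$

The contribution of a permutation $\pi$ to $E_N$ factorizes over the cycles of $\pi$. A fixed point contributes $\mathbb E_S[\widetilde rh]\le c\,\mathbb E_Sr=cK_S$. Since $h\le1$, a cycle of length $\ell\ge2$ contributes at most
$$\mathbb E\prod_{i=1}^\ell\widetilde r(X_i,Y_{i+1})=\operatorname{tr}G^\ell\le\|G\|_{\mathrm{HS}}^2\|G\|^{\ell-2}\le K_S,$$
where $Y_{\ell+1}:=Y_1$. If every cycle of length $\ell$ contributes at most $a_\ell$, the cycle index formula shows that $E_N$ is at most the coefficient of $z^N$ in $\exp(\sum_{\ell\ge1}a_\ell z^\ell/\ell)$.

*Bound without a gap.* With $a_1=cK_S$ and $a_\ell=K_S$ for $\ell\ge2$, this series is $e^{(c-1)K_Sz}(1-z)^{-K_S}$. Its coefficients are nonnegative. Evaluating at $z=N/(N+K_S)$ gives
$$E_N\le z^{-N}e^{(c-1)K_S}(1-z)^{-K_S}\le e^{cK_S}(1+N/K_S)^{K_S}.$$

*Bound with a gap.* Suppose $\Gamma_S>0$, and put $\vartheta:=\sqrt{1-\Gamma_S}$ and $v:=(\sqrt{s(y)})_y$. By Eq. (8), $Uv=Vv=1$ and $U^*1=V^*1=v$. Hence $G$ fixes $v$ and preserves $v^\perp$. By Eq. (2), $U$ has norm $\vartheta$ on $v^\perp$, so $G$ has norm at most $\vartheta$ there. It follows that $\operatorname{tr}G^\ell\le1+K_S\vartheta^{\ell-2}$ for $\ell\ge2$.

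With these bounds and $a_1=1+cK_S$, the series is $H(z)/(1-z)$, where
$$H(z):=\exp\Big(cK_Sz+K_S\sum_{\ell\ge2}\vartheta^{\ell-2}z^\ell/\ell\Big).$$
Every coefficient of $H(z)/(1-z)$ is at most $H(1)$. Since $1-\vartheta\ge\Gamma_S/2$, we get $\log E_N\le K_S\big(c+\tfrac12+\log(2/\Gamma_S)\big)$. Inserting the two bounds into Eq. (14) completes the proof. $\square$

### A.2 PROOFS RELATED TO SECTION 3

#### A.2.1 PROOFS RELATED TO SECTION 3.1

*Proof of Theorem 3.1.* Lemma 4.1, applied to $h=w\widehat p/q$, gives $\varepsilon_S\le\kappa_+\varepsilon$. Eq. (7), Proposition 4.2, Proposition 4.3 with $c=4$, and $N\ge n/2$ yield
$$\mathbb E\,\mathcal E_s[\rho]\le5\varepsilon_S+\frac{K_S(33+4\Lambda)}N\le5\kappa_+\varepsilon+\frac{K_S(66+8\Lambda)}n.$$
The map $t\mapsto t\log(1+N/t)$ is increasing. Hence Lemma 4.1 implies
$$K_S\Lambda\le\kappa K\Big(\frac12+\log\min\Big\{1+\frac nK,\frac{2\kappa}\Gamma\Big\}\Big).$$
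Eq. (6) now follows from $\mathcal E_q[\rho]\le\mathcal E_s[\rho]/\kappa_-$ and $1/\kappa_-\le\kappa$. The bound on $\varepsilon$ is Lemma 4.1 with $a=q$, $b=p$, and $h(x,y)=\widehat p(y|x)/p(y)$. $\square$

The minimax lower bounds rest on the following construction.

**Lemma A.5.** *Let $q$ be uniform, let $1\le J\le M/2$ be an integer, and let $B_u$, $u\in[J]\times\{\pm1\}$, be disjoint balls in $[0,1]^d$. For every $n$, there is a family of distributions $P_\sigma$, supported on these balls, with the following properties.*

(i) *They share one CCP function, which is constant on each ball and satisfies $p(y|x)\ge1/(2M)$ and $|p(y|x)-1/M|\le J/M$.*

(ii) *Each has $\max_yp_\sigma(y)\le2\min_yp_\sigma(y)$, $K\le3J$, and $\Gamma\ge3/10$.*

(iii) *Every algorithm satisfies $\max_\sigma\mathbb E\,\mathcal E_{Q_\sigma}(\mathcal A(D_s))\ge c\,(1\wedge J/n)$, with $c>0$ universal.*

*Proof of Lemma A.5.*

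*Construction.* Choose disjoint groups of labels $G_u$, each of size $k:=\lfloor M/(2J)\rfloor$. They cover a fraction $a:=2Jk/M\in[1/2,1]$ of the labels. For $x\in B_u$, put
$$p(y|x):=\frac{1/2+J\,\mathbf 1\{y\in G_u\}}M$$
if $y$ belongs to some group, and $p(y|x):=1/M$ otherwise. These values sum to one and satisfy *(i)*.

Let $t:=\frac14\wedge\frac1{20}\sqrt{J/n}$. For $\sigma\in\{\pm1\}^J$ and $u=(j,e)$, write $\sigma_u:=e\sigma_j$. Under $P_\sigma$, the ball $B_u$ has mass $(1+2t\sigma_u)/(2J)$, spread uniformly. Then $p_\sigma(y)=(1+t\sigma_u)/M$ for $y\in G_u$, and $p_\sigma(y)=1/M$ for ungrouped $y$. Hence $dQ_\sigma/dP_\sigma$ equals $w_u:=1/(1+t\sigma_u)$ for $y\in G_u$, and $1$ otherwise.

*Verification of (ii).* The imbalance is at most $5/3$. Since $dQ_\sigma/dP_\sigma\in[4/5,4/3]$, we have $q_\sigma(y|x)/p(y|x)\in[3/5,5/3]$. Thus $K\le\frac53(J+\frac12)\le3J$. Every entry of the doubly stochastic matrix $\mathcal C$ is at least $3/(10M)$, so $\Gamma\ge3/10$.

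*Separation.* Put $z_0:=1-a+a/(2(1-t^2))\ge1/2$. For $x\in B_u$, the density $dQ_{\sigma,X}/dP_{\sigma,X}$ equals $z_0+aw_u/2\in[4/5,4/3]$, and
$$q_\sigma(G_u|x)=\Big(1+\frac1{2J}\Big)\frac{aw_u/2}{z_0+aw_u/2}.$$
This depends on $\sigma$ only through $\sigma_j$. Its two possible values differ by at least $z_0\cdot\frac a2\cdot2t\cdot\frac9{16}\ge t/8$. Also, $Q_\sigma(X\in B_u)\ge1/(5J)$.

Given any $\widehat q$, average $\widehat q(G_{(j,1)}|x)$ over $B_{(j,1)}$, and let $\widehat\sigma_j$ be the sign that corresponds to the nearer of the two values. Pinsker's and Jensen's inequalities give
$$\mathcal E_{Q_\sigma}(\widehat q)\ge\frac2{5J}\Big(\frac t{16}\Big)^2\sum_{j=1}^J\mathbf 1\{\widehat\sigma_j\ne\sigma_j\}.\tag{15}$$

*Indistinguishability.* Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. Then $Q_\sigma$ and $Q_{\sigma'}$ agree outside the event
$$\{X\in B_{(j,1)}\cup B_{(j,-1)}\}\cup\{Y\in G_{(j,1)}\cup G_{(j,-1)}\},$$
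which has probability at most $7/(3J)$ under either. On this event,
$$\Big|\log\frac{dQ_\sigma}{dQ_{\sigma'}}\Big|\le\log\frac{1+2t}{1-2t}+\log\frac{1+t}{1-t}\le9t.$$
Since $(\sqrt v-\sqrt{v'})^2\le\frac14(v+v')\log^2(v/v')$, we obtain
$$\int\big(\sqrt{dQ_\sigma}-\sqrt{dQ_{\sigma'}}\big)^2\le100\,t^2/J\le1/(4n).$$
The $n$-fold products are therefore within total variation distance $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), some $\sigma$ has at least $J/4$ expected sign errors. Eq. (15) then gives an expected excess risk of at least $t^2/2560$, which proves *(iii)*. $\square$

*Proof of Theorem 3.2.* Apply Lemma A.5 with $J:=\lfloor K_0/3\rfloor\ge K_0/6$, and set $p(y|x):=1/M$ outside the balls. $\square$

*Proof of Theorem 3.3.* Let $j$ range over the indices $j\ge2$ with $\lambda_j>0$; if there are none, the claim is trivial. Let $\psi_j$ be corresponding orthonormal, mean-zero eigenfunctions of the chain in $L_2(q)$. The functions $\phi_j(x):=\mathbb E_Q[\psi_j(Y)|X=x]/\sqrt{\lambda_j}$ are bounded and orthonormal in $L_2(Q_X)$, and $\mathbb E[\phi_j(X)|Y]=\sqrt{\lambda_j}\psi_j(Y)$. Consequently,
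$$e_j(x,y):=\frac{\psi_j(y)-\sqrt{\lambda_j}\phi_j(x)}{\sqrt{1-\lambda_j}}$$
are orthonormal in $L_2(Q)$.

Let $P_\theta$ have the CCPs of $P$ and a feature density proportional to $e^{\theta\cdot\phi(x)}p(x)$. It belongs to $\mathcal P_\delta$ whenever $\|\theta\|_\infty\le\eta$ and $\eta$ is small. With $Z_y(\theta):=\mathbb E[e^{\theta\cdot\phi(X)}|Y=y]$, its target distribution satisfies
$$\frac{dQ_\theta}{dQ}(x,y)=\frac{e^{\theta\cdot\phi(x)}}{Z_y(\theta)},\qquad q_\theta(y|x)\propto\frac{q(y|x)}{Z_y(\theta)}.$$
At $\theta=0$, the score for $\theta_j$ is $\phi_j-\sqrt{\lambda_j}\psi_j$, so the Fisher information is $I_{jj}(0)=1-\lambda_j$. Put
$$u_\theta:=\sqrt{\frac{q_\theta(y|x)}{q(y|x)}},\qquad\widehat u:=\sqrt{\frac{\widehat q(y|x)}{q(y|x)}},\qquad g_j(\theta):=\mathbb E_Q[u_\theta e_j],\qquad\widehat g_j:=\mathbb E_Q[\widehat ue_j].$$
Differentiation gives $\partial_jg_j(0)=-\frac12\sqrt{\lambda_j(1-\lambda_j)}$. By the Hellinger bound and Bessel's inequality,
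$$\mathcal E_{Q_\theta}(\widehat q)\ge(1-O(\eta))\,\mathbb E_Q(\widehat u-u_\theta)^2\ge(1-O(\eta))\sum_j\big(\widehat g_j-g_j(\theta)\big)^2.$$

Give the coordinates of $\theta$ independent priors on $[-\eta,\eta]$, each with a smooth density that vanishes at the endpoints and has finite Fisher information $I_\eta$. The van Trees inequality (Gill & Levit, 1995) states that
$$\mathbb E\big(\widehat g_j-g_j(\theta)\big)^2\ge\frac{(\mathbb E\,\partial_jg_j(\theta))^2}{n\,\mathbb EI_{jj}(\theta)+I_\eta}.$$
Multiply by $n$, sum over $j$, and let $n\to\infty$ and then $\eta\to0$. The limit is $\sum_j\lambda_j/4=(K-1)/4$. $\square$

#### A.2.2 PROOFS RELATED TO SECTION 3.2

*Proof of Theorem 3.5.* We use a partition argument, as Stromme (2023) does for Lipschitz costs. Since $q(x)\ge p(x)/(M\max_yp(y))$,
$$K=\frac1M\sum_y\int\frac{p(x|y)^2}{q(x)}\,dx\le R\sum_y\mathbb E[p(y|X)\mid Y=y].$$
Partition $[0,1]^d$ into $k^d$ cubes $A$ of side $1/k$, with centers $x_A$. By Hölder smoothness, the last sum is at most
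$$\sum_A\sum_yp(y|x_A)\,P(X\in A\mid Y=y)+Mc_\alpha(\sqrt d/k)^\alpha\le k^d+Mc_\alpha(\sqrt d/k)^\alpha.$$
Taking $k:=\lceil M^{1/(\alpha+d)}\rceil$ bounds $K$. The risk bound follows from Theorem 3.1, because $K\log(1+n/K)$ increases with $K$. $\square$

*Proof of Theorem 3.6.* Let $k:=\lfloor((1\wedge c_\alpha/4)M)^{1/(\alpha+d)}\rfloor$, which is at least $2$ for $M\ge M_0$. Then $J:=\lfloor k^d/2\rfloor$ is of order $K_M$ and satisfies $1\le J\le M/2$. Let $x_u$ be the centers of $2J$ cubes of the grid with side $1/k$, and let $B_u$ be the ball of radius $1/(4k)$ about $x_u$. Extend the CCP function of Lemma A.5 to $[0,1]^d$ by
$$p(y|x):=\frac1M+\sum_u\chi_u(x)\Big(p(y|x_u)-\frac1M\Big),\qquad\chi_u(x):=1\wedge(2-4k\|x-x_u\|_2)_+.$$
At most one $\chi_u$ is nonzero at any point. Hence this is a probability vector with entries at least $1/(2M)$. Its Hölder constant is at most
$$2(J/M)(4k)^\alpha\le4k^{d+\alpha}/M\le c_\alpha.$$
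The assertion now follows from Lemma A.5. $\square$

#### A.2.3 PROOFS RELATED TO SECTION 3.3

*Proof of Proposition 3.7.* Let $X$ take values in $\{-3,-1,1,3\}$, and let $b>0$ be large. For $\sigma=\pm1$, let $Q_\sigma$ have log-odds $b(x+2\sigma)$ and put mass $1/(8n)$ on each of $x=\pm1$. For large $b$, the remaining mass can be divided between $x=\pm3$ so that the labels are balanced. Let $P_\sigma$ be the label shift of $Q_\sigma$ that multiplies the odds by $e^{-2\sigma b}$. Both $P_\sigma$ then have log-odds $bx$, so the algorithm receives the same pre-trained model in both cases.

As $b\to\infty$, the total variation distance between $Q_1$ and $Q_{-1}$ tends to $1/(2n)$. The distance between the laws of $D_s$ is therefore at most $1/2+o(1)$.

A logit adjustment has log-odds $bx+v$ for some $v$. If $v\le0$, its log-odds at $x=-1$ are at most $-b$, whereas those of $Q_1$ equal $b$. Its excess risk under $Q_1$ is then at least $b\tanh(b/2)/(8n)$. If $v>0$, the same bound holds under $Q_{-1}$, using $x=1$. Under at least one of the two distributions, the corresponding event has probability at least $1/4-o(1)$. Letting $b\to\infty$ proves the assertion. $\square$
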